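\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\condbar}{\;\middle|\;}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

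\title{Optimal Investment and Consumption in Volterra Heston Models:\\ A Short Proof via Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abi Jaber, Gutekunst, Herdegen and Hobson recently solved the infinite-horizon investment-consumption problem in incomplete Volterra Heston models. They assume relative risk aversion above one, positive interest and impatience rates, and a locally integrable kernel satisfying monotonicity conditions that allow for rough and hyper-rough volatility. Their main theorem expresses the value and the optimal controls through a backward stochastic differential equation, and states that the $Z$-component of its solution is non-positive. We give a shorter proof of the whole theorem under the same assumptions. Optimality follows from the maximal inequality for positive local martingales, without any information on $Z$. The sign of $Z$ follows from the branching property of the variance clock and a size-biasing inequality. The proof needs no Malliavin calculus, no regularised models and no stability theory for the backward equation.
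\end{abstract}

\section{Introduction}

Infinite-horizon consumption problems in incomplete markets rarely have explicit solutions. One usually obtains a candidate policy in terms of the solution to a non-linear equation, and the work lies in proving that this candidate is optimal and in describing its behaviour. Both tasks become harder when volatility has memory.

A central example is the Volterra Heston model. The risky asset $S$ and its integrated variance $U$ satisfy
\begin{equation}\label{eq:heston}
\begin{aligned}
\frac{dS_t}{S_t} &= r\,dt + \Lambda\,dU_t + \rho\,dM_t + \sqrt{1-\rho^2}\,dM^\perp_t,\\
U_t &= Y_0t + \int_0^t K(t-s)\big(\kappa\theta s - \kappa U_s + \nu M_s\big)\,ds,
\end{aligned}
\end{equation}
where $M$ and $M^\perp$ are orthogonal continuous local martingales with quadratic variation $U$. The kernel $K=1$ gives the classical Heston model. For $K(t)=t^{h-1/2}$ the model is rough if $h\in(0,\frac12)$ and hyper-rough if $h\in(-\frac12,0]$. In the second case $K$ is not locally square-integrable, and there is no equation for a spot variance.

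Abi Jaber, Gutekunst, Herdegen and Hobson \cite{AGHH} study an agent in this market with impatience rate $\delta$ and relative risk aversion $R>1$. The constants $Y_0,\kappa,\theta,\nu,r,\delta$ are positive, and $K$ satisfies Assumption~\ref{ass:kernel} below. With $p=(1-\rho^2)R+\rho^2$, they construct a bounded positive solution to the backward stochastic differential equation (BSDE)
\begin{equation}\label{eq:bsde}
dF_t = -pF_t^{1-1/p}\,dt + pF_t\,dH_t + Z^F_t\,d\tilde M_t ,
\end{equation}
where $H$ and $\tilde M$ are defined in \eqref{eq:H}. Their main result \cite[Thm.~5.3]{AGHH} says that $Z^F\le 0$, and that the value at wealth $X_t$, the optimal consumption-wealth ratio and the optimal risky fraction are
\begin{equation}\label{eq:controls}
V_t=\frac{X_t^{1-R}}{1-R}F_t^{R/p},\qquad \hat\Xi_t=F_t^{-1/p},\qquad \hat\Pi_t=\frac{\Lambda_t}{R}+\frac{\rho}{p}\frac{Z^F_t}{F_t}.
\end{equation}
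In particular, the hedging demand is non-negative when $\rho\le0$.

The proof in \cite{AGHH} derives optimality from the sign of $Z^F$. The sign is first established by Malliavin calculus in regularised Brownian models. It is then carried through two approximations, one of the coefficients and one of the kernel, by a stability theorem proved with the Meyer--Zheng topology. Finally, the sign is combined with local lower bounds on $F$, a BMO estimate and moment bounds under a sequence of measures to show that $\mathcal E(\frac{Z^F}{F}\cdot\tilde M)$ is a martingale, as their verification theorem requires. Our aim is to prove the same theorem without any of these steps.

\subsection*{Our contributions}

Our first contribution is to separate optimality from the sign of $Z^F$ (Theorem~\ref{thm:verification}). By concavity, the candidate is optimal once its budget constraint holds with equality. If $R>1$, $F$ is bounded and $\delta+(R-1)r$ is bounded below by a positive constant, then deflated wealth and consumption are dominated by an exponentially decaying multiple of $D^{1-1/R}$, where $D$ is a positive local martingale. Since $1-1/R<1$, the maximal inequality supplies an integrable majorant, and equality follows. We therefore never need to decide whether $\mathcal E(\frac{Z^F}{F}\cdot\tilde M)$ is a martingale.

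Our second contribution is a direct proof of the sign in the model \eqref{eq:heston}. The sum of two independent clocks of this type is again such a clock. We use this branching property twice (Proposition~\ref{prop:sign}). Adding an independent clock shows that conditional expectations preserve the functionals that decrease with the increments of $U$, so that each $F_t$ is such a functional. Splitting the clock into $n$ independent pieces shows that the martingale generated by such a functional has non-increasing covariation with $\tilde M$.

Together, these arguments prove the theorem in full (Theorem~\ref{thm:main}). They replace Theorems~3.15 and~3.16, Propositions~4.5 and~A.4, and Lemmas~A.2 and~A.5 of \cite{AGHH}, as well as the concluding localisation argument there. We do not reprove those intermediate results, and we assume no result of \cite{AGHH}. Beyond textbook probability, we use only the well-posedness theory of Abi Jaber \cite{AJ}, recalled in Theorem~\ref{thm:AJ}, on which the definition of the model already rests.

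\subsection*{Related literature}

The closest work is \cite{AGHH}, which contains the only earlier proof known to us. We take from it the BSDE, the form of the deflator and the argument for the predictable representation property. Section~\ref{sec:bsde} is a condensed version of its existence and uniqueness proof, included for completeness. For diffusion factors, see Guasoni and Wang \cite{GW} and Gutekunst, Herdegen and Hobson \cite{GHH}; the latter treat the classical Heston model.

Verification through marginal utility belongs to the duality method of Karatzas, Lehoczky, Shreve and Xu \cite{KLSX}. Nutz \cite[Sec.~5]{Nutz} applies it to the Bellman equation for power utility over a finite horizon. The uniform integrability of sublinear functions of deflators is also a familiar tool, see Kramkov and Schachermayer \cite{KS}. Our observation is that it suffices for the present problem.

Additivity of square-root diffusions goes back to Shiga and Watanabe \cite{SW}, and the branching nature of their Volterra counterparts is known. \v{Z}itkovi\'c \cite{Zit} represents such clocks by superprocesses, and the second identity in \eqref{eq:UGamma} corresponds to his divergence-form equation. For square-integrable kernels, Abi Jaber and El Euch \cite{AJEE} show that conditioning on the past only changes the input curve. The use of the resolvent of the first kind to obtain positivity, as in our Lemma~\ref{lem:memory}, comes from Abi Jaber, Larsson and Pulido \cite{ALP}. A coupling by independent sums requires only uniqueness in law. This matters, because pathwise uniqueness can fail for rough kernels, see Huber \cite{Huber} and Xiong and Zheng \cite{XZ}.

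The covariance inequality \eqref{eq:cov} is a form of the positive association of infinitely divisible random measures, see Evans \cite{Evans}. We prove the case that we need by the size-biasing argument in Arratia, Goldstein and Kochman \cite[Thm.~11.1]{AGK}, together with a standard reduction to closed monotone sets, cf.\ Kamae, Krengel and O'Brien \cite{KKO}. For historical superprocesses, Evans and Perkins \cite{EP} use the cluster structure to compute martingale integrands explicitly. Here we only need their sign.

\subsection*{Outline}

Section~\ref{sec:setting} describes the market and the control problem. Section~\ref{sec:bsde} solves the BSDE, and Section~\ref{sec:verification} proves the verification theorem. Section~\ref{sec:heston} turns to the Volterra Heston model and proves the main theorem. Appendix~\ref{app} contains a deterministic lemma on convolutions.

\section{Integrated Variance Clock Models}\label{sec:setting}

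Until Section~\ref{sec:heston} the equation for $U$ plays no role, so we use the general framework of \cite[Sec.~2]{AGHH}. As there, the filtration $\FF=(\cF_t)_{t\ge0}$ on $(\Omega,\cF,\PP)$ is right-continuous and naturally augmented, and every consistent family of probability measures on the $\cF_t$ extends to $\cF$. We write $\FF^M$ for the filtration generated by $M$, augmented in the same way.

Let $M$ and $M^\perp$ be continuous local martingales, null at zero, with $\langle M\rangle=\langle M^\perp\rangle=U$ and $\langle M,M^\perp\rangle=0$. Fix $\rho\in[-1,1]$ and put $M^S=\rho M+\sqrt{1-\rho^2}M^\perp$. The interest rate $r$, impatience rate $\delta$ and risk premium $\Lambda$ are progressively measurable, with $\int_0^t(|r_s|+|\delta_s|)\,ds+\int_0^t\Lambda_s^2\,dU_s<\infty$ a.s.\ for all $t$.

A progressively measurable pair $(\Pi,\Xi)$ is \emph{admissible} if $\Xi\ge0$ and $\int_0^t\Xi_s\,ds+\int_0^t\Pi_s^2\,dU_s<\infty$ a.s.\ for all $t$. It generates wealth $X$ and consumption $c=\Xi X$ through
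\[
\frac{dX_t}{X_t}=(r_t-\Xi_t)\,dt+\Pi_t\Lambda_t\,dU_t+\Pi_t\,dM^S_t,\qquad X_0\in(0,\infty).
\]
For $R\in(0,\infty)\setminus\{1\}$, the value of holding wealth $X_t>0$ at time $t$ is
\begin{equation}\label{eq:value}
V_t=\esssup_{(\Pi,\Xi)}\E\left[\int_t^\infty e^{-\int_t^s\delta_u\,du}\,\frac{c_s^{1-R}}{1-R}\,ds\condbar\cF_t\right],
\end{equation}
where the admissible controls act from time $t$ onwards. We set $p=R-(R-1)\rho^2$, which is called $R_\rho$ in \cite{AGHH}, and
\begin{equation}\label{eq:H}
H_t=\int_0^t\frac{\delta_s+(R-1)r_s}{R}\,ds+\frac{R-1}{2R^2}\int_0^t\Lambda_s^2\,dU_s,\qquad
\tilde M_t=M_t+\frac{R-1}{R}\rho\int_0^t\Lambda_s\,dU_s .
\end{equation}

The following conditions are used to solve the BSDE. We check them for the Volterra Heston model in Section~\ref{sec:heston:setting}.

\begin{assumption}\label{ass:standing}\leavevmode
\begin{enumerate}[(i)]
\item $\mathcal E(\frac{1-R}{R}\rho\Lambda\cdot M)$ is a martingale. We let $\Q$ be a measure with this density process, so that $\tilde M$ is a $\Q$-local martingale.
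\item Every $(\FF^M,\Q)$-local martingale is its initial value plus the integral of an $\FF^M$-predictable process with respect to $\tilde M$.
\item $H$ and $\Lambda$ are adapted to $\FF^M$.
\end{enumerate}
\end{assumption}

By (ii), bounded $(\FF^M,\Q)$-martingales are continuous and remain $\Q$-martingales in $\FF$. Hence, for bounded $\cF^M_\infty$-measurable $\xi$,
\begin{equation}\label{eq:immersion}
\E^\Q[\xi\mid\cF_t]=\E^\Q[\xi\mid\cF^M_t].
\end{equation}

\section{Existence and Uniqueness for the BSDE}\label{sec:bsde}

Let $R>1$, so that $p\ge1$ and $q:=1-1/p\in[0,1)$. The integrated form of \eqref{eq:bsde} is the equation $F=TF$ for a positive progressively measurable process $F$, where
\begin{equation}\label{eq:T}
(TF)_t=\E^\Q\left[\int_t^\infty p\,e^{-p(H_s-H_t)}F_s^{q}\,ds\condbar\cF_t\right].
\end{equation}
Conditional expectations indexed by $t$ are understood as optional projections. We also put
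\[
J_t=\E^\Q\left[\int_t^\infty e^{-(H_s-H_t)}\,ds\condbar\cF_t\right].
\]

\begin{theorem}[cf.\ {\cite[Thm.~3.4]{AGHH}}]\label{thm:existence}
Let $R>1$ and let Assumption~\ref{ass:standing} hold. Suppose that $H_s-H_t\ge\eta_0(s-t)$ for all $t\le s$ and some constant $\eta_0>0$, and put $k=\eta_0^{-p}$. Then $F=TF$ has exactly one bounded solution with $F\ge J^p$, namely $F=\lim_nT^nk$. It is continuous, strictly positive and $\FF^M$-adapted, and it satisfies \eqref{eq:bsde} for an $\FF^M$-predictable process $Z^F$.
\end{theorem}

\begin{proof}
The operator $T$ is monotone. For constants $\lambda>0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
T(\lambda F)=\lambda^qTF,\qquad T(\lambda F^qG^{1-q})\le\lambda^q(TF)^q(TG)^{1-q}.
\end{equation}

\textbf{Step 1: Existence.} We have $Tk\le k^q/\eta_0=k$ and $J^p\le k$. Put $I=e^{-H}J$. Then $I+\int_0^\cdot e^{-H_s}ds$ is a bounded continuous $\Q$-martingale, and the supermartingale $I$ is strictly positive and tends to zero. By It\^o's formula and convexity, $I^p+\int_0^\cdot pI_s^{p-1}e^{-H_s}ds$ is a bounded $\Q$-submartingale. Comparing its values at $t$ and at infinity gives $J^p\le T(J^p)$. Thus $T^nk$ decreases to a process $F$ with $J^p\le F\le k$, and $F=TF$ by dominated convergence.

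By \eqref{eq:immersion}, the iterates are continuous and $\FF^M$-adapted, so $F$ is $\FF^M$-progressively measurable. With $\xi=\int_0^\infty pe^{-pH_s}F_s^q\,ds$, the equation $F=TF$ reads
\begin{equation}\label{eq:N}
N_t:=\E^\Q[\xi\mid\cF_t]=e^{-pH_t}F_t+\int_0^tpe^{-pH_s}F_s^q\,ds.
\end{equation}
By Assumption~\ref{ass:standing}(ii), we can write $dN=e^{-pH}Z^F\,d\tilde M$. Hence $F$ is continuous, and the product rule gives \eqref{eq:bsde}.

\textbf{Step 2: Uniqueness.} Let $G=TG$ with $J^p\le G\le\lambda k$ for some constant $\lambda$. Then $G=T^nG\le\lambda^{q^n}T^nk$, so $G\le F$. Conversely, since $H$ is increasing, $Tk\le pk^qJ\le pk^qG^{1-q}$. Applying \eqref{eq:holder} $n$ times gives $T^{n+1}k\le p^{q^n}(T^nk)^qG^{1-q}$. In the limit $F\le F^qG^{1-q}$, that is, $F\le G$.
\end{proof}

\section{Verification Theorem}\label{sec:verification}

The measures $\PP$ and $\Q$ are equivalent on each $\cF_t$, so \eqref{eq:bsde} also holds under $\PP$. In this section we work only under $\PP$.

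\begin{theorem}\label{thm:verification}
Let $R>1$ and suppose that $\delta+(R-1)r\ge R\eta_0$ for a constant $\eta_0>0$. Let $(F,Z^F)$ solve \eqref{eq:bsde}, with $F$ strictly positive and bounded. Then the pair $(\hat\Pi,\hat\Xi)$ in \eqref{eq:controls} is admissible and optimal, and the value process is given by \eqref{eq:controls}.
\end{theorem}

\begin{proof}
Admissibility holds because $F$ is continuous and strictly positive and $\int_0^t(Z^F_s)^2dU_s<\infty$. Let $\hat X$ and $\hat c$ be the wealth and consumption of the candidate, and define its marginal utility
\[
\zeta_t=e^{-\int_0^t\delta_u du}\,\hat c_t^{-R}=e^{-\int_0^t\delta_u du}\,\hat X_t^{-R}F_t^{R/p}.
\]

\textbf{Step 1: The budget inequality.} Put $\varphi=RZ^F/(pF)$, so that $R\hat\Pi=\Lambda+\rho\varphi$. It\^o's formula, \eqref{eq:H} and $p=R-(R-1)\rho^2$ give
\begin{align*}
-R\,d\log\hat X&=R(\hat\Xi-r)\,dt+\Big(\frac{(\Lambda+\rho\varphi)^2}{2R}-\Lambda(\Lambda+\rho\varphi)\Big)dU-(\Lambda+\rho\varphi)\,dM^S,\\
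\frac Rp\,d\log F&=\big(\delta+(R-1)r-R\hat\Xi\big)\,dt+\Big(\frac{R-1}{2R}(\Lambda+\rho\varphi)^2-\frac{\varphi^2}{2}\Big)dU+\varphi\,dM.
\end{align*}
Adding these and subtracting $\delta\,dt$, we get
\[
d\log\zeta=-r\,dt-\tfrac12\big(\Lambda^2+(1-\rho^2)\varphi^2\big)dU-\Lambda\,dM^S+\varphi\,d(M-\rho M^S).
\]
The process $M-\rho M^S$ is orthogonal to $M^S$ and has quadratic variation $(1-\rho^2)U$. Hence $D_t:=e^{\int_0^tr_udu}\zeta_t$ is a positive local martingale. Moreover, every admissible strategy satisfies
\begin{equation}\label{eq:deflated}
d(\zeta X)+\zeta c\,dt=\zeta X\big((\Pi-\Lambda)\,dM^S+\varphi\,d(M-\rho M^S)\big).
\end{equation}
So $\zeta X+\int_0^\cdot\zeta_sc_s\,ds$ is a non-negative local martingale, hence a supermartingale, and
\begin{equation}\label{eq:budget}
\E\left[\int_t^\infty\zeta_sc_s\,ds\condbar\cF_t\right]\le\zeta_tX_t.
\end{equation}

\textbf{Step 2: Equality for the candidate.} Put $D^*=\sup_{t\ge0}D_t^{1-1/R}$. The maximal inequality gives $\PP(D^*>\lambda)\le\E[D_0]\lambda^{-R/(R-1)}$, so $D^*$ is integrable. By the definition of $\zeta$,
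\[
\zeta_t\hat c_t=\exp\Big(-\int_0^t\frac{\delta_u+(R-1)r_u}{R}\,du\Big)D_t^{1-1/R}\le e^{-\eta_0t}D^*,\qquad \zeta_t\hat X_t=F_t^{1/p}\zeta_t\hat c_t .
\]
As $F$ is bounded, $\zeta_t\hat X_t\to0$, and the local martingale $\zeta\hat X+\int_0^\cdot\zeta_s\hat c_s\,ds$ is dominated by a multiple of $D^*$. It is therefore a uniformly integrable martingale, and
\begin{equation}\label{eq:saturation}
\E\left[\int_t^\infty\zeta_s\hat c_s\,ds\condbar\cF_t\right]=\zeta_t\hat X_t.
\end{equation}

\textbf{Step 3: Optimality.} Fix $t$ and an admissible strategy. The objective in \eqref{eq:value} is homogeneous of degree $1-R$ in $X_t$, so we may assume that $X_t=\hat X_t$. By concavity,
\[
e^{-\int_0^s\delta_udu}\frac{c_s^{1-R}}{1-R}\le\frac{\zeta_s\hat c_s}{1-R}+\zeta_s(c_s-\hat c_s),
\]
with equality for $c=\hat c$. Integrate over $[t,\infty)$ and use \eqref{eq:budget} and \eqref{eq:saturation}. This bounds the objective by
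\[
e^{\int_0^t\delta_udu}\frac{\zeta_t\hat X_t}{1-R}=\frac{\hat X_t^{1-R}}{1-R}F_t^{R/p},
\]
and the candidate attains the bound.
\end{proof}

\begin{remark}
Steps 1 and 3 apply to any $R\ne1$ and any positive solution $F$, and they also yield the general criterion \cite[Thm.~4.1]{AGHH}. By \eqref{eq:deflated}, the stochastic exponential in that theorem is $\zeta\hat X\exp(\int_0^\cdot\hat\Xi_sds)/(\zeta_0\hat X_0)$. It is assumed there to be the density process of a measure $\hat\Q$ under which $\int_0^\infty\hat\Xi_sds=\infty$ a.s. By Tonelli's theorem and Bayes' rule, the left-hand side of \eqref{eq:saturation} then equals
\[
\zeta_t\hat X_t\,\E^{\hat\Q}\left[\int_t^\infty\hat\Xi_se^{-\int_t^s\hat\Xi_udu}\,ds\condbar\cF_t\right]=\zeta_t\hat X_t .
\]
\end{remark}

\section{Application to Volterra Heston Models with \texorpdfstring{$L^1$}{L1} Kernels}\label{sec:heston}

\subsection{Setting and Main Result}\label{sec:heston:setting}

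From now on $U$ satisfies \eqref{eq:heston}. The parameters are constants with $Y_0,\kappa,\theta,\nu,r,\delta>0$, $\Lambda\in\R$, $\rho\in[-1,1]$ and $R>1$. We write $*$ for convolution on $[0,\infty)$, so that $1*f=\int_0^\cdot f(s)\,ds$. The conditions on the kernel are those of \cite[Sec.~5.1]{AGHH}.

\begin{assumption}\label{ass:kernel}
The kernel $K\in L^1_{\mathrm{loc}}([0,\infty))$ is non-negative, non-increasing and $C^1$ on $(0,\infty)$. There is a non-negative locally finite measure $L$ with $K*L=1$ (the resolvent of the first kind) such that $s\mapsto L([s,s+t])$ is non-increasing for each $t\ge0$. The shifted kernels $K(\cdot+\varepsilon)$, $\varepsilon\in(0,1)$, have the same properties.
\end{assumption}

Every locally integrable, completely monotone kernel $K\not\equiv0$ qualifies \cite[Ex.~2.4]{AJ}. We use the following known facts.

\begin{theorem}[Abi Jaber {\cite[Thm.~2.13, Lem.~3.1, Lem.~6.1]{AJ}}]\label{thm:AJ}
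Let Assumption~\ref{ass:kernel} hold, let $b\in\R$, and let $\beta:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing. Then, on some filtered probability space, there is a continuous local martingale $W$ with $W_0=0$ whose quadratic variation $\bar U=\langle W\rangle$ satisfies
\begin{equation}\label{eq:AJ}
\bar U=K*(\beta+b\bar U+\nu W).
\end{equation}
The law of $\bar U$ is the same for all such solutions. Moreover, $\E[\bar U_t^2]<\infty$ for all $t$, and $\mathcal E(\lambda W)$ is a martingale for all $\lambda\in\R$.
\end{theorem}

The input $K*\beta$ is among those allowed in \cite{AJ}. By Example~2.12(ii) there, it suffices that it be a continuous limit of functions $1*K(\cdot+\frac1n)*\vartheta_n$ with $\vartheta_n\ge0$ locally bounded. Take $\vartheta_n=n(\beta-\beta(\cdot-\frac1n))$, where $\beta=0$ on $(-\infty,0)$. Then $1*\vartheta_n\uparrow\beta$ and $K(\cdot+\frac1n)\uparrow K$ on $(0,\infty)$, so monotone convergence applies.

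Now put $\gamma_0(t)=Y_0L([0,t])+\kappa\theta t$. This function is non-negative and non-decreasing, and it is continuous because $L$ has no atoms in $(0,\infty)$. With $\tilde\kappa=\kappa+\frac{R-1}{R}\rho\Lambda\nu$, which may have either sign, define
\begin{equation}\label{eq:Gamma}
\Gamma=\gamma_0-\kappa U+\nu M=\gamma_0-\tilde\kappa U+\nu\tilde M.
\end{equation}
Since $K*L=1$, the equation for $U$ takes either of the equivalent forms
\begin{equation}\label{eq:UGamma}
U=K*\Gamma,\qquad L*U=1*\Gamma.
\end{equation}
For $K=1$ the process $\Gamma$ is the spot variance. For every kernel it is a continuous semimartingale, and $M$, $\tilde M$, $U$ and $\Gamma$ all generate the same filtration.

We can now check Assumption~\ref{ass:standing}. Part (i) is contained in Theorem~\ref{thm:AJ}. Part (iii) holds because
\[
H_t=\eta_0t+\eta_1U_t,\qquad\eta_0=\frac{\delta+(R-1)r}{R}>0,\qquad\eta_1=\frac{R-1}{2R^2}\Lambda^2\ge0.
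\]
For (ii), let $\Q'\ll\Q$ be a probability measure on $\cF^M_\infty$ under which $\tilde M$ is a local martingale. Under $\Q'$, the pair $(U,\tilde M)$ still solves \eqref{eq:AJ} with $\beta=\gamma_0$ and $b=-\tilde\kappa$. So $U$, and with it $\tilde M$, has the same law under $\Q'$ as under $\Q$. The law of $\tilde M$ is thus extremal among laws of continuous local martingales. By the Jacod--Yor theorem \cite[Sec.~V.4]{RY}, extremality implies the predictable representation property.

\begin{theorem}[{\cite[Thm.~5.3]{AGHH}}]\label{thm:main}
Consider the model \eqref{eq:heston} under Assumption~\ref{ass:kernel}, with $Y_0,\kappa,\theta,\nu,r,\delta>0$, $\Lambda\in\R$, $\rho\in[-1,1]$ and $R>1$. Then $F=TF$ has a unique bounded solution with $F\ge J^p$. The corresponding process $Z^F$ satisfies $Z^F\le0$, and \eqref{eq:controls} gives the value process and optimal controls.
\end{theorem}

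The process $Z^F$ is determined only $dU\otimes d\PP$-a.e., or equivalently $dU\otimes d\Q$-a.e., and the inequality is meant in this sense. We prove the theorem at the end of the section.

\subsection{The Branching Property}

Let $C$ be the space of continuous real functions on $[0,\infty)$ with the topology of locally uniform convergence. Consider the closed convex cone
\[
\cK=\{x\in C: K*x\text{ is non-decreasing}\}.
\]
Its elements are non-negative by Lemma~\ref{lem:memory}. For $x,y\in\cK$ we write $x\preceq y$ if $y-x\in\cK$. This means that every increment of the clock $K*x$ is at most the corresponding increment of $K*y$.

By \eqref{eq:immersion}, the sign of $Z^F$ depends only on the $\Q$-law of $\Gamma$. In studying it, we may therefore assume that $\Omega=\cK$, that $\Gamma$ is the coordinate process and $\Q$ its law, and that $\FF$ is the right-continuous coordinate filtration. Then $U$ and $\tilde M$ are defined by \eqref{eq:UGamma} and \eqref{eq:Gamma}. We need to start this process from an arbitrary history.

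\begin{definition}
Let $t\ge0$ and $x\in\cK$, and let $\gamma\in C$ be non-decreasing. A \emph{solution with data $(t,x,\gamma)$} is an adapted process $\Gamma$ with paths in $\cK$, on some filtered probability space, such that $\Gamma=x$ on $[0,t]$ and
\begin{equation}\label{eq:restart}
\Gamma_s=x(t)+\gamma(s)-\gamma(t)-\tilde\kappa(U_s-U_t)+\nu W_{s-t},\qquad s\ge t.
\end{equation}
Here $U=K*\Gamma$, and $W$ is a continuous local martingale in the time-shifted filtration with $W_0=0$ and $\langle W\rangle=U_{t+\cdot}-U_t$.
\end{definition}

\begin{lemma}\label{lem:branching}\leavevmode
\begin{enumerate}[(i)]
\item For all data there is a solution. Its law $P^{t,x}_\gamma$ is unique, and $U_s$ and $\Gamma_s$ are integrable for all $s$.
\item The sum of independent processes with laws $P^{t,x}_\gamma$ and $P^{t,x'}_{\gamma'}$ has law $P^{t,x+x'}_{\gamma+\gamma'}$.
\item If $(\Q^x)_{x\in\cK}$ is a regular conditional distribution of $\Q$ given $\cF_t$, then $\Q^x=P^{t,x}_{\gamma_0}$ for $\Q$-a.e.\ $x$.
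\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take the function $a$ from Lemma~\ref{lem:memory}. Then $\beta=x(t)-a+\gamma(t+\cdot)-\gamma(t)$ is continuous, non-negative and non-decreasing. With $\bar U=U_{t+\cdot}-U_t$, equation \eqref{eq:restart} reads
\begin{equation}\label{eq:shifted}
\Gamma_{t+\cdot}-a=\beta-\tilde\kappa\bar U+\nu W.
\end{equation}
Convolving with $K$ and using Lemma~\ref{lem:memory}, we see that $(\bar U,W)$ solves \eqref{eq:AJ} with $b=-\tilde\kappa$. Theorem~\ref{thm:AJ} gives the integrability and fixes the law of $\bar U$. This fixes the law of $U$, and hence that of $\Gamma$, the derivative of $L*U$.

Conversely, take a solution $(\bar U,W)$ to \eqref{eq:AJ}. Define $\Gamma$ by $x$ on $[0,t]$ and by \eqref{eq:shifted} afterwards. It is continuous, since $a(0)+\beta(0)=x(t)$. Lemma~\ref{lem:memory} gives $(K*\Gamma)_{t+\cdot}-(K*\Gamma)_t=\bar U$, so $\Gamma$ has paths in $\cK$ and is a solution.

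(ii) Equation \eqref{eq:restart} is linear in $(\Gamma,x,\gamma,W)$, and the quadratic variations of independent continuous local martingales add up.

(iii) This is the usual conditioning argument for martingale problems, cf.\ \cite[Thm.~1.2.10]{SV}. For a.e.\ $x$, we have $\Gamma=x$ on $[0,t]$ under $\Q^x$, and then \eqref{eq:restart} holds with $\gamma=\gamma_0$ and $W=\tilde M_{t+\cdot}-\tilde M_t$. Stop $W$ and $W^2-\bar U$ when $|W|+\bar U$ reaches $n\in\mathbb N$. The martingale property of these bounded continuous processes, in the shifted coordinate filtration, amounts to countably many identities between expectations. Each identity also holds conditionally on $\cF_t$. Hence all of them hold under $\Q^x$ for a.e.\ $x$, and (i) applies.
\end{proof}

\subsection{Sign of the Control Process}

\begin{definition}
A bounded Borel function $\xi$ on $\cK$ is \emph{decreasing} if there is a Borel set $A$ with $\Q(A)=1$ such that $\xi(x)\ge\xi(y)$ whenever $x,y\in A$ and $x\preceq y$.
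\end{definition}

This property is unaffected by changes on null sets. The non-negative decreasing functions are stable under sums, products, non-negative powers and bounded a.s.\ limits of sequences.

\begin{proposition}\label{prop:sign}
Let $\xi$ be decreasing and put $N_t=\E^\Q[\xi\mid\cF_t]$. Then
\begin{enumerate}[(i)]
\item for each $t$, the random variable $N_t$ is decreasing;
\item the paths of $\langle N,\tilde M\rangle$ are a.s.\ non-increasing.
\end{enumerate}
\end{proposition}

\begin{proof}
Adding a constant, we may assume that $\xi\ge0$. Let $A$ be as in the definition. Fix $t$ and use the version $N_t(x)=\int\xi\,d\Q^x$. By Lemma~\ref{lem:branching}(iii), there is a Borel set $A'$ of full measure such that $\Q^x=P^{t,x}_{\gamma_0}$ and $\Q^x(A)=1$ for all $x\in A'$. In Steps 1 and 2, $\E$ denotes expectation on an auxiliary space carrying the independent processes.

\textbf{Step 1: Proof of (i).} Let $x,y\in A'$ with $x\preceq y$. Take independent processes $\Gamma^1$ and $\Gamma^2$ with laws $P^{t,x}_{\gamma_0}$ and $P^{t,y-x}_0$. Then $\Gamma^1\preceq\Gamma^1+\Gamma^2$, and these two processes have laws $\Q^x$ and $\Q^y$. Both lie in $A$ a.s., so
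\[
N_t(x)=\E[\xi(\Gamma^1)]\ge\E[\xi(\Gamma^1+\Gamma^2)]=N_t(y).
\]

\textbf{Step 2: A covariance inequality.} We claim that
\begin{equation}\label{eq:cov}
\E^\Q[\xi\,\Gamma_s\mid\cF_t]\le N_t\,\E^\Q[\Gamma_s\mid\cF_t],\qquad s\ge t.
\end{equation}
Fix $x\in A'$ and put $m=\int\Gamma_s\,d\Q^x$. Let $\Gamma^1,\dots,\Gamma^n$ be independent with law $P^{t,x/n}_{\gamma_0/n}$. Their sum $\Sigma$ has law $\Q^x$. Let $B\subseteq\cK$ be a closed lower set, meaning that $y\preceq z\in B$ implies $y\in B$. Since $\Sigma-\Gamma^1\preceq\Sigma$ and $\Gamma^1_s\ge0$, symmetry and independence give
\[
\int_B\Gamma_s\,d\Q^x=n\,\E\big[\one_B(\Sigma)\,\Gamma^1_s\big]\le n\,\E\big[\one_B(\Sigma-\Gamma^1)\,\Gamma^1_s\big]=m\,\E\big[\one_B(\Sigma-\Gamma^1)\big].
\]
For every $v\ge0$ we have $\E[(K*\Gamma^1)_v]=\frac1n\int U_v\,d\Q^x\to0$ as $n\to\infty$. By \eqref{eq:restart} and Doob's inequality, $\Gamma^1\to0$ in probability in $C$. So the law of $\Sigma-\Gamma^1$ converges weakly to $\Q^x$, and the portmanteau theorem yields
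\begin{equation}\label{eq:lower}
\int_B\Gamma_s\,d\Q^x\le m\,\Q^x(B).
\end{equation}

Now let $\lambda>0$ and let $B_0\subseteq A\cap\{\xi>\lambda\}$ be compact. The set $B=\{y\in\cK:y\preceq z\text{ for some }z\in B_0\}$ is a lower set containing $B_0$. It is closed because $B_0$ is compact and $\cK$ is closed. Since $B\cap A\subseteq\{\xi>\lambda\}$, \eqref{eq:lower} gives $\int_{B_0}\Gamma_s\,d\Q^x\le m\,\Q^x(\xi>\lambda)$. The finite measure $\Gamma_s\,d\Q^x$ on the Polish space $\cK$ is inner regular, so
\[
\int_{\{\xi>\lambda\}}\Gamma_s\,d\Q^x\le m\,\Q^x(\xi>\lambda).
\]
Integrating over $\lambda$ proves \eqref{eq:cov}.

\textbf{Step 3: Proof of (ii).} Let $t=t_0<\dots<t_n=s$, and write $\Delta_i$ for the increment over $[t_i,t_{i+1}]$. By \eqref{eq:cov},
\[
\E^\Q[\Delta_iN\,\Delta_i\Gamma\mid\cF_{t_i}]=\E^\Q[(\xi-N_{t_i})\,\Gamma_{t_{i+1}}\mid\cF_{t_i}]\le0.
\]
Both $N$ and $\tilde M$ are square-integrable martingales on $[0,s]$, and $\nu\tilde M=\Gamma-\gamma_0+\tilde\kappa U$. Therefore
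\begin{align*}
\nu\,\E^\Q\big[\langle N,\tilde M\rangle_s-\langle N,\tilde M\rangle_t\bigm|\cF_t\big]
&=\E^\Q\Big[\sum_i\Delta_iN\,\Delta_i(\Gamma-\gamma_0+\tilde\kappa U)\Bigm|\cF_t\Big]\\
&\le\E^\Q\Big[\max_i|\Delta_iN|\,\big(\gamma_0(s)+|\tilde\kappa|U_s\big)\Bigm|\cF_t\Big].
\end{align*}
As $N$ is bounded and continuous, the right-hand side tends to zero with the mesh by dominated convergence. Thus $\langle N,\tilde M\rangle$ is a continuous supermartingale of finite variation. The martingale part of its Doob--Meyer decomposition vanishes, so it is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have checked Assumption~\ref{ass:standing}, and $H_t=\eta_0t+\eta_1U_t$ with $\eta_0>0$ and $\eta_1\ge0$. Theorem~\ref{thm:existence} gives existence and uniqueness of $F$. Theorem~\ref{thm:verification}, applied on the original probability space, gives the value process and the optimal controls.

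For the sign, we work on $\cK$. By the definition of $\preceq$, the random variable $e^{-p(H_s-H_t)}$ is decreasing for all $t\le s$. Let $G$ be a bounded, positive, continuous adapted process such that every $G_s$ is decreasing. Then
\[
\int_t^\infty p\,e^{-p(H_s-H_t)}G_s^q\,ds
\]
is decreasing, being a bounded limit of Riemann sums. By Proposition~\ref{prop:sign}(i), so is $(TG)_t$. Starting from the constant $k$, we find that every $(T^nk)_t$ is decreasing. Hence so is every $F_t$, and so is the random variable $\xi$ in \eqref{eq:N}. By Proposition~\ref{prop:sign}(ii),
\[
\langle N,\tilde M\rangle=\int_0^\cdot e^{-pH_s}Z^F_s\,dU_s
\]
is non-increasing. Thus $Z^F\le0$.
\end{proof}

\appendix

\section{An Auxiliary Result}\label{app}

The following lemma shows that the past of a clock acts on its future as a non-negative, non-decreasing input $x(t)-a$.

\begin{lemma}\label{lem:memory}
Let Assumption~\ref{ass:kernel} hold, and let $x\in\cK$ and $t\ge0$. There is a continuous non-increasing function $a$ on $[0,\infty)$ with $0\le a\le x(t)$ such that
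\begin{equation}\label{eq:memory}
(K*y)(t+\cdot)-(K*y)(t)=K*\big(y(t+\cdot)-a\big)
\end{equation}
for every $y\in C$ that agrees with $x$ on $[0,t]$. In particular, $x\ge0$.
\end{lemma}

\begin{proof}
The monotonicity of $L$ makes $s\mapsto L([0,s])$ concave. So on $(0,\infty)$ the measure $L$ has a non-increasing, right-continuous density $\ell\ge0$. The function $u=K*x$ is continuous and non-decreasing with $u(0)=0$. Put
\[
\bar u=u(t+\cdot)-u(t),\qquad a(h)=\int_0^t\ell(t+h-s)\,du(s),\quad h>0.
\]
The function $a$ is non-negative and non-increasing. It is continuous on $(0,\infty)$ by dominated convergence, because $\ell$ has at most countably many jumps and $du$ has no atoms.

From $1*x=L*u$ and Fubini's theorem, $\int_0^vx(s)\,ds=\int_0^vL([0,v-s])\,du(s)$ for all $v\ge0$. Subtract this identity at $v=t$ from the one at $v=t+h$, and split the $du$-integral at $t$. This gives $\int_0^hx(t+s)\,ds=\int_0^ha(s)\,ds+(L*\bar u)(h)$, that is,
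\begin{equation}\label{eq:split}
1*\big(x(t+\cdot)-a\big)=L*\bar u.
\end{equation}
The right-hand side is non-decreasing, so $a(h)\le x(t+h)$ for all $h>0$. Hence $a$ extends continuously to $h=0$, with $a(0)\le x(t)$.

Convolving \eqref{eq:split} with $K$ and differentiating proves \eqref{eq:memory} for $y=x$. For general $y$, the difference $w=y-x$ vanishes on $[0,t]$, so $(K*w)(t)=0$ and $(K*w)(t+\cdot)=K*(w(t+\cdot))$. Adding this to the identity for $x$ completes the proof.
\end{proof}

\end{document}
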